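\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}

\begin{document}

\title{A one-inequality convergence proof for Majorized Forward-Backward splitting, with a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we simplify and correct the convergence theorem of Modrzyk, Etxebeste, Bretin and Maxim for Majorized Forward-Backward splitting. Its three assertions are descent of the objective, an $\mathcal{O}(1/N)$ residual rate, and stationarity of cluster points. The third is false under the published assumptions, already in dimension one. From a single subgradient inequality, we obtain the first two as stated, for step sizes up to twice as large, and the third under two conditions on the majorant, neither of which can be dropped. For the Poisson likelihood, the same inequality leads to stationarity even on the boundary of the orthant, for a positive initialization and a class of regularizations that includes the usual smooth neural networks.
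\end{abstract}

\section{Introduction}
\label{sec:intro}

Photon-limited imaging leads to the recovery of an image $x\in\R^d_+$ from Poisson data $y\in\R^m_+$ with mean $Ax$, where $A$ is a non-negative matrix. The reconstruction is commonly sought by minimizing
\begin{equation}
    h(x)=f(x)+\lambda g(x),
\end{equation}
where $f$ is the negative log-likelihood and $g$ is a smooth, possibly non-convex, regularization. As the proximal map of $f$ is rarely explicit, Modrzyk \textit{et al.} \cite{source} use that of a majorant $F$. Their \textit{Majorized Forward-Backward} iterations read:
\begin{equation}
    x^{(n+1)}=\Prox_{\tau F(\cdot,x^{(n)})}\big(x^{(n)}-\tau\lambda\nabla g(x^{(n)})\big).
    \label{eq:mfb}
\end{equation}

Theorem 1 of \cite{source} asserts that, for $\tau\lambda L<1$ with $L$ a Lipschitz constant of $\nabla g$, the objective decreases, the smallest squared step is $\mathcal{O}(1/N)$, and every cluster point is stationary. The first two claims are proved by building a second majorant, this time of $h$. For the third, the reader is referred to the proof for ordinary forward-backward splitting in \cite{hurault}.

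That proof does not carry over, and the third claim is false as written. We therefore do not prove the literal statement. We refute its third part and prove a corrected version, by an argument in which the second majorant never appears.

Our contributions are as follows:
\begin{itemize}
    \item We derive all three parts of the corrected theorem from one inequality, which takes three lines to establish.
    \item We show that neither added condition can be dropped. Among majorants that are upper semicontinuous in their second argument, we cover exactly those for which the published claim holds.
    \item For the Poisson majorant and a positive initialization, we recover the third claim when $g$ is analytic or definable, and we disprove it for general $L$-smooth $g$.
\end{itemize}

Section \ref{sec:related} reviews earlier analyses, section \ref{sec:main} states the results and section \ref{sec:counter} gives the counterexamples. The simplified proof is Appendix \ref{app:main}. It does not depend on the other two appendices, which concern only the Poisson case.

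\section{Related works}
\label{sec:related}

We first fix the terminology, then describe the results closest to ours and the ideas we borrow from them.

\subsection{Majorization-Minimization algorithms}

We keep the notion of majorant used in \cite{source}.

\begin{definition}
A function $F:\R^d\times\R^d\to\R\cup\{+\infty\}$ is a tangent majorant of $f$ if $F(x,\tilde x)\ge f(x)$ and $F(x,x)=f(x)$ for all $x,\tilde x\in\R^d$.
\end{definition}

Despite the name, this constrains values and says nothing about slopes. Stationarity results for Majorization-Minimization (MM) ask for more \cite{jacobson,rhl,lange}. The shortest proof we know, and the closest to ours, is that of Razaviyayn, Hong and Luo \cite[Theorem 1]{rhl}. They assume that the majorant of the whole objective is jointly continuous and has the same directional derivatives as the objective at the contact point. Conditions (C) and (T) below are weak forms of these assumptions, and we also take from them the idea of passing to the limit with a fixed test point. A uniform bound on the majorization error is another known sufficient condition \cite{mairal,dil}.

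\subsection{Forward-backward and Plug-and-Play methods}

When $F(x,\tilde x)=f(x)$, iteration (\ref{eq:mfb}) is ordinary forward-backward splitting, which Hurault \textit{et al.} \cite{hurault} combine with a learned regularization $\|x-N_\sigma(x)\|^2$, up to a constant factor. In that case it is classical that the subgradient inequality gives descent for $\tau\lambda L<2$ \cite[Chapter 10]{beck}. Our proof is this computation, carried out with the test point left free.

\subsection{Poisson likelihood and boundary points}

Multiplicative and Bregman updates can have non-stationary fixed points on the boundary of their domain \cite{hien,spurious}. Adly \textit{et al.} \cite{adly} prove convergence of Bregman MM schemes through the Kurdyka--\L{}ojasiewicz (K\L) inequality, assuming a uniform Lipschitz bound on the gradient of the majorization error. The curvature of the majorant used here can blow up at the boundary, so we apply the K\L{} inequality in square-root coordinates. Chen and So \cite{chenso} use this substitution for the Bregman projected gradient method; see also \cite{chenfanso}.

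\section{Convergence of Majorized Forward-Backward}
\label{sec:main}

A point $z$ is stationary for $h$ if $-\lambda\nabla g(z)\in\partial f(z)$. We write $\partial_xF$ for the subdifferential of $F$ in its first argument, and consider two conditions at a point $z\in\dom f$:
\begin{itemize}
    \item[(C)] For each $w\in\R^d$, the restriction of $F(w,\cdot)$ to $\dom f$ is upper semicontinuous at $z$.
    \item[(T)] $\partial_xF(z,z)\subset\partial f(z)$.
\end{itemize}
Condition (T) is automatic if $F(\cdot,z)$ is finite near $z$ and differentiable at $z$. The convex function $f$ is then finite near $z$, so $\partial f(z)$ is a non-empty subset of the singleton $\partial_xF(z,z)$.

We take $x^{(0)}\in\dom f$. This loses no generality: since $f\le F$, any well-defined step of (\ref{eq:mfb}) lands in $\dom f$, so at most one term has to be discarded.

\begin{theorem}
\label{th:main}
Let $f:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:\R^d\to\R$ have an $L$-Lipschitz gradient. Let $\lambda,\tau>0$ satisfy $c=\frac1\tau-\frac{\lambda L}{2}>0$, and suppose that $\inf h>-\infty$. Let $F$ be a tangent majorant of $f$, convex and lower semicontinuous in its first argument. The iterates (\ref{eq:mfb}) then have the following properties:
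\begin{enumerate}
    \item The values $h(x^{(n)})$ are non-increasing and converge.
    \item For every $N\ge0$,
    \[
        \min_{0\le n\le N}\|x^{(n+1)}-x^{(n)}\|^2\le\frac{h(x^{(0)})-\inf h}{c\,(N+1)}.
    \]
    \item Every cluster point lies in $\dom f$, and it is stationary for $h$ if (C) and (T) hold at that point.
\end{enumerate}
\end{theorem}

Apart from (C) and (T), every assumption here follows from those of \cite[Theorem 1]{source}. To describe the proof, we set
\begin{gather*}
    \Delta_n=x^{(n+1)}-x^{(n)},\qquad \delta_n=h(x^{(n)})-h(x^{(n+1)}),\\
    v_n=-\lambda\nabla g(x^{(n)})-\Delta_n/\tau .
\end{gather*}
We show in Appendix \ref{app:main} that, for every $w\in\R^d$:
\begin{equation}
\begin{split}
    F(w,x^{(n)})\ge{}& f(x^{(n)})+\langle v_n,w-x^{(n)}\rangle\\
    &+c\|\Delta_n\|^2-\delta_n .
\end{split}
\label{eq:key}
\end{equation}
Choosing $w=x^{(n)}$ gives 1) and 2). Fixing $w$ and letting $n\to\infty$ gives 3).

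We now turn to Poisson data. On $\R^d_+$, let
\begin{equation}
    f(x)=\sum_i (Ax)_i-\sum_{i:\,y_i>0}y_i\log(Ax)_i ,
    \label{eq:poisson}
\end{equation}
and let $f=+\infty$ elsewhere. Formula (\ref{eq:poisson}) is analytic near each point of $\dom f$, with gradient $s-b(x)$, where $s=A^\top\mathbf 1$ and $b_j(x)=\sum_{i:\,y_i>0}A_{ij}y_i/(Ax)_i$. Accordingly, we write $\nabla h=s-b+\lambda\nabla g$ on $\dom f$. For $\tilde x\in\dom f$, Jensen's inequality with weights $A_{ij}\tilde x_j/(A\tilde x)_i$ gives the Expectation Maximization (EM) majorant used in \cite{source}:
\begin{equation}
\begin{split}
    F_{\text{EM}}(x,\tilde x)={}&f(\tilde x)+\langle s,x-\tilde x\rangle\\
    &-\sum_j\tilde x_j\,b_j(\tilde x)\log\frac{x_j}{\tilde x_j}.
\end{split}
\label{eq:em}
\end{equation}
Terms with $\tilde x_jb_j(\tilde x)=0$ are omitted, and the value is $+\infty$ for $x\notin\R^d_+$. Both (C) and (T) can fail when a coordinate of $z$ vanishes. Appendix \ref{app:poisson} handles such points with a third choice of $w$ in (\ref{eq:key}).

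\begin{theorem}
\label{th:poisson}
In the setting of Theorem \ref{th:main}, let $f$ and $F$ be given by (\ref{eq:poisson}) and (\ref{eq:em}), and let $x^{(0)}$ have positive entries. A cluster point $z$ is stationary in each of the following cases:
\begin{enumerate}
    \item All entries of $z$ are positive.
    \item The sequence $(x^{(n)})$ converges.
    \item The function $g$ is real analytic, or is definable in the real exponential field. In this case $x^{(n)}\to z$.
\end{enumerate}
\end{theorem}

The function $\|x-N_\sigma(x)\|^2$ is definable whenever $N_\sigma$ is a network built from affine maps and ELU or softplus activations. Case 3) thus covers such regularizations, under the standing assumption that $\nabla g$ is Lipschitz.

\section{Counterexamples}
\label{sec:counter}

\subsection{Neither condition can be dropped}

Take $d=1$, $f=0$, $g(x)=x^2/2$, $\lambda=1$ and $\tau=1/2$, with either of the majorants
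\begin{align*}
    F_1(x,\tilde x)&=|x-\tilde x|,\\
    F_2(x,\tilde x)&=
    \begin{cases}
        (x-\tilde x)^2/(\tilde x-1)&\text{if }\tilde x>1,\\
        0&\text{otherwise.}
    \end{cases}
\end{align*}
Both are non-negative, zero on the diagonal, convex in $x$ and jointly lower semicontinuous. All the assumptions of \cite[Theorem 1]{source} are therefore met.

For $\tilde x>1$, both have derivative $-1$ at $x^+=(\tilde x+1)/2$. Since also $-\tilde x-(x^+-\tilde x)/\tau=-1$, iteration (\ref{eq:mfb}) sends $\tilde x$ to $x^+$. Starting from $x^{(0)}=2$, we get
\[
    x^{(n)}=1+2^{-n}\longrightarrow1,\qquad h'(1)=1\neq0 .
\]
Yet $F_1$ satisfies (C) everywhere, and $F_2$ satisfies (T) everywhere.

\subsection{Condition (T) is always necessary}

Let $f$ and $F$ be as in Theorem \ref{th:main}, and suppose that $v\in\partial_xF(z,z)\setminus\partial f(z)$. Take $\lambda=1$, $\tau=1/2$ and $g(x)=\frac12\|x-z\|^2-\langle v,x\rangle$. Then $h$ is bounded below, because $f$ has an affine minorant. As $-\nabla g(z)=v$, the point $z$ is fixed by (\ref{eq:mfb}) and is not stationary.

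Consequently, if (C) holds on $\dom f$, the third claim of \cite{source} is true for all admissible $g$, $\lambda$, $\tau$ and $x^{(0)}$ if and only if (T) holds on $\dom f$.

\subsection{The EM majorant}

One might hope that the published claim survives for the EM majorant with a positive initialization. The construction of Appendix \ref{app:spiral} shows that it does not.

\begin{proposition}
\label{prop:spiral}
There is an instance of (\ref{eq:poisson}) and (\ref{eq:em}) with $d=5$, $\lambda=\tau=1$, $L<1$, $\inf h>-\infty$ and a positive initial point, whose iterates are bounded and have a non-stationary cluster point.
\end{proposition}

\section{Discussions}
\label{sec:discussions}

The proof in \cite{source} goes through the function
\begin{align*}
    H(x,\tilde x)={}&F(x,\tilde x)+\lambda g(\tilde x)+\lambda\langle\nabla g(\tilde x),x-\tilde x\rangle\\
    &+\tfrac1{2\tau}\|x-\tilde x\|^2 ,
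\end{align*}
and so does the natural repair of that proof by means of \cite{rhl}. One checks that $H$ majorizes $h$, identifies its minimizer with (\ref{eq:mfb}), and applies the MM monotonicity lemma. The rate takes a second estimate. Stationarity takes a third chain of inequalities, followed by a comparison of directional derivatives.

Inequality (\ref{eq:key}) replaces all of these steps. Its ingredients are classical, and the saving comes from using one computation for both descent and stationarity. It is not the MM argument in other notation, since it also covers $1<\tau\lambda L<2$, where $H$ need not majorize $h$ (take $f=F=0$ and $g(x)=x^2/2$).

The proof also covers majorants with $F(w,\tilde x)\le f(w)+M\|w-\tilde x\|^2$, such as the first-order surrogates of \cite{mairal}, without condition (C). The limit of (\ref{eq:key}) then shows that $-\lambda\nabla g(z)$ is a subgradient at $z$ of $f+M\|\cdot-z\|^2$, and hence of $f$.

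Finally, our results concern iteration (\ref{eq:mfb}), as does the theorem of \cite{source}. The explicit Plug-and-Play update printed there evaluates its EM term at the denoised point $x^{(n+1/2)}$ rather than at $x^{(n)}$. This is a different iteration, and we make no claim about it.

\section{Conclusion}

One subgradient inequality accounts for the descent, the residual rate and the stationarity properties of Majorized Forward-Backward splitting. The first two hold as published. The third needs additional assumptions, which can be placed on the majorant or, in the Poisson case, on the regularization and the initial point.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}

We use two textbook facts \cite{beck}. If $\phi$ is proper, convex and lower semicontinuous, then $\Prox_{\tau\phi}(u)$ is the unique point $p$ with $(u-p)/\tau\in\partial\phi(p)$. If $\nabla g$ is $L$-Lipschitz, then $g(x+\Delta)\le g(x)+\langle\nabla g(x),\Delta\rangle+\frac L2\|\Delta\|^2$.

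Write $x=x^{(n)}$ and $x^+=x^{(n+1)}$. The first fact gives $v_n\in\partial_xF(x^+,x)$. Using $F(x^+,x)\ge f(x^+)$, and then the second fact, we get for every $w$:
\begin{align*}
    F&(w,x)-\langle v_n,w-x\rangle\ \ge\ f(x^+)-\langle v_n,\Delta_n\rangle\\
    &=f(x^+)+\lambda\langle\nabla g(x),\Delta_n\rangle+\|\Delta_n\|^2/\tau\\
    &\ge h(x^+)-\lambda g(x)+c\|\Delta_n\|^2 .
\end{align*}
Since $h(x^+)-\lambda g(x)=f(x)-\delta_n$, this is (\ref{eq:key}).

1) At $w=x^{(n)}$, inequality (\ref{eq:key}) reads $c\|\Delta_n\|^2\le\delta_n$. So $h(x^{(n)})$ is non-increasing, and it converges because $\inf h>-\infty$.

2) Summing gives $c\sum_{n=0}^N\|\Delta_n\|^2\le h(x^{(0)})-\inf h$, and the smallest term is at most the average.

3) Let $x^{(n)}\to z$ along a subsequence. By lower semicontinuity, $h(z)\le h(x^{(0)})<\infty$ and $f(z)\le\liminf f(x^{(n)})$. Since $\delta_n\to0$ and $\Delta_n\to0$, letting $n\to\infty$ in (\ref{eq:key}) and using (C) gives, for every $w$:
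\[
    F(w,z)\ge f(z)+\langle-\lambda\nabla g(z),w-z\rangle .
\]
As $f(z)=F(z,z)$, this says that $-\lambda\nabla g(z)\in\partial_xF(z,z)$, which is contained in $\partial f(z)$ by (T). \qed

\subsection{Proof of Theorem \ref{th:poisson}}
\label{app:poisson}

Products and square roots of vectors are taken entrywise. We have $z\in\dom f$ by Theorem \ref{th:main}, and $z$ is stationary exactly when $z\cdot\nabla h(z)=0$ and $\nabla h(z)\ge0$.

We start with an estimate near $z$. Choose $\rho>0$ such that the compact set $B=\{x\in\R^d_+:\|x-z\|\le\rho\}$ lies in $\dom f$. For $x=x^{(n)}\in B$, put
\[
    q=s-b(x)-v_n=\nabla h(x)+\Delta_n/\tau .
\]
Both $q$ and $b(x)$ are bounded uniformly over such $n$, so we can fix $t>0$ with $t|q_j|\le\frac12$ and $tb_j(x)\le\frac12$ for all $j$. Take $w_j=x_j(1-tq_j)$. Since $-\log(1-a)\le a+a^2$ for $|a|\le\frac12$, formula (\ref{eq:em}) gives:
\begin{align*}
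    F_{\text{EM}}&(w,x)-f(x)-\langle v_n,w-x\rangle\\
    &\le-t\sum_jx_jq_j^2\big(1-tb_j(x)\big)\le-\frac t2\|\sqrt x\cdot q\|^2 .
\end{align*}
By (\ref{eq:key}), we obtain $c\|\Delta_n\|^2+\frac t2\|\sqrt x\cdot q\|^2\le\delta_n$. As $B$ is bounded and $\nabla h(x)=q-\Delta_n/\tau$, there is a constant $K$ such that, whenever $x=x^{(n)}\in B$:
\begin{equation}
    \|\Delta_n\|^2+\|\sqrt x\cdot\nabla h(x)\|^2\le K\delta_n .
    \label{eq:scaled}
\end{equation}

1) If $z$ is positive, then $F_{\text{EM}}(\cdot,z)$ is differentiable at $z$, which gives (T). Moreover $F_{\text{EM}}(w,\cdot)$ is either continuous at $z$ or equal to $+\infty$ there, which gives (C). Theorem \ref{th:main} applies.

2) Letting $n\to\infty$ in (\ref{eq:scaled}) gives $z\cdot\nabla h(z)=0$. It remains to exclude $z_j=0$ together with $\nabla_jh(z)<0$. We use a sign argument familiar from multiplicative algorithms, see for instance \cite{finesso}. With $x=x^{(n)}$, the entry $x_j^{(n+1)}$ minimizes over $r\ge0$ the convex function
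\[
    \phi(r)=\big(s_j+\lambda\nabla_jg(x)\big)r-x_jb_j(x)\log r+\frac{(r-x_j)^2}{2\tau}.
\]
Either $b_j$ vanishes identically, or it is positive on $\dom f$. In the latter case the logarithm keeps $x_j^{(n)}$ positive for all $n$, by induction. In both cases the right derivative of $\phi$ at $x_j$ is $\nabla_jh(x)$. If $\nabla_jh(z)<0$, it follows that $x_j^{(n+1)}>x_j^{(n)}\ge0$ for all large $n$, and so $z_j>0$.

3) By case 2), it suffices to prove convergence. Near $\sqrt z$, the function $\eta(\xi)=h(\xi\cdot\xi)$ is $C^1$. It is also analytic, or definable in a structure that is o-minimal by \cite{wilkie}. For such a function, the K\L{} inequality \cite{kurdyka}, \cite[Section 4]{abrs} provides $\beta>0$ and a continuous concave $\varphi$ on $[0,\beta)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\beta)$, such that
\[
    \varphi'\big(\eta(\xi)-h(z)\big)\,\|\nabla\eta(\xi)\|\ge1
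\]
for all $\xi$ near $\sqrt z$ with $0<\eta(\xi)-h(z)<\beta$. We shrink $\rho$ so that $\sqrt x$ lies in this neighborhood for all $x\in B$.

The rest is the finite-length argument of \cite{ama,abrs}. Since $h$ is continuous on $B$, the sequence $e_n=h(x^{(n)})-h(z)$ decreases to $0$. As $\nabla\eta(\sqrt x)=2\sqrt x\cdot\nabla h(x)$, estimate (\ref{eq:scaled}) yields $\|\Delta_n\|\,\|\nabla\eta(\sqrt x)\|\le K\delta_n$. Hence, if $x^{(n)}\in B$ and $0<e_n<\beta$:
\[
    \|\Delta_n\|\le K\varphi'(e_n)\,\delta_n\le K\big(\varphi(e_n)-\varphi(e_{n+1})\big).
\]
The outer inequality also holds if $e_n=0$, because then $\delta_n=0$ and $\Delta_n=0$. Choose $k$ with $e_k<\beta$ and $\|x^{(k)}-z\|+K\varphi(e_k)<\rho$. By induction and telescoping, all later iterates stay in $B$, and $\sum_{n\ge k}\|\Delta_n\|\le K\varphi(e_k)$. The sequence therefore converges, necessarily to $z$. \qed

\subsection{Proof of Proposition \ref{prop:spiral}}
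\label{app:spiral}

Spirals are the classical source of non-convergent gradient trajectories, see \cite{ama}. We prescribe a spiral of iterates and then fit $g$ to it.

Write $x=(r,r',u)\in\R\times\R\times\R^3$. Take $y=(1,0)$,
\begin{gather*}
    Ax=(r+r',\,u_1+u_2+u_3),\\
    g(x)=\gamma(x)-u_1-u_2-u_3,
\end{gather*}
where $\gamma$ is a bounded function to be constructed. On $\dom f$ we have $h=r+r'-\log(r+r')+\gamma$, which is bounded below. For $0<\varepsilon\le1$ and $n\ge1$, define:
\begin{gather*}
    u^{(n)}=\big(2+\cos\log n,\ 2+\sin\log n,\ n^{-1/3}\big),\\
    a_n=\tfrac65+\cos\log n+\sin\log n,\\
    r_n=e^{-\varepsilon(a_1+\dots+a_{n-1})},\qquad x^{(n)}=(r_n,1-r_n,u^{(n)}).
\end{gather*}
Comparison with an integral gives $\sum_{k<n}a_k=n(\frac65+\sin\log n)+\mathcal O(\log n)$. For large $n$, it follows that $r_n\le e^{-\varepsilon n/6}$ and that $x^{(n)}$ is positive. By the optimality condition, (\ref{eq:mfb}) maps $x^{(n)}$ to $x^{(n+1)}$ exactly when $\nabla\gamma(x^{(n)})$ equals
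\begin{align*}
    G_n&=x^{(n)}-x^{(n+1)}+\Big(\frac{r_n}{r_{n+1}}-1,\ \frac{1-r_n}{1-r_{n+1}}-1,\ 0\Big)\\
    &=\big(e^{\varepsilon a_n}-1,\ 0,\ p_n\big)+\mathcal O(e^{-\varepsilon n/6}),
\end{align*}
where $p_n=u^{(n)}-u^{(n+1)}$. Note that $\|p_n\|=\mathcal O(1/n)$ and $\|p_{n+1}-p_n\|=\mathcal O(1/n^2)$. We prescribe the values $\gamma_n=\sum_{k\ge n}\|p_k\|^2=\mathcal O(1/n)$.

For $\ell>n$, put $D=\|u^{(\ell)}-u^{(n)}\|$ and
\[
    R=\gamma_\ell-\gamma_n-\langle p_n,u^{(\ell)}-u^{(n)}\rangle=\sum_{k=n}^{\ell-1}\langle p_n-p_k,p_k\rangle .
\]
If $\ell\le2n$, the first two coordinates of $u$ give $D\ge(\ell-n)/(4n)$, while $\|p_\ell-p_n\|=\mathcal O((\ell-n)/n^2)$ and $R=\mathcal O((\ell-n)^2/n^3)$. If $\ell>2n$, the third coordinate gives $D\ge n^{-1/3}/5$, while $\|p_\ell-p_n\|$ and the first expression for $R$ are $\mathcal O(1/n)$. In both cases, $D\ge1/(5n)$ and
\[
    \|p_\ell-p_n\|=\mathcal O(n^{-1/3}D),\qquad R=\mathcal O(n^{-1/3}D^2).
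\]
Furthermore, $|a_\ell-a_n|\le\sqrt2\,D$ and $D\le\|x^{(\ell)}-x^{(n)}\|$. Terms of size $\mathcal O(e^{-\varepsilon n/6})$, which include $r_\ell-r_n$, are $o(D^2)$ uniformly in $\ell$. Hence there are an absolute constant $C_1$ and an index $n_0(\varepsilon)$ such that, with $M=C_1\varepsilon$ and for $\ell>n\ge n_0$:
\begin{gather*}
    |\gamma_n|\le M,\qquad\|G_n\|\le M,\\
    \|G_\ell-G_n\|\le M\|x^{(\ell)}-x^{(n)}\|,\\
    |\gamma_\ell-\gamma_n-\langle G_n,x^{(\ell)}-x^{(n)}\rangle|\le M\|x^{(\ell)}-x^{(n)}\|^2 .
\end{gather*}
After doubling $M$, these bounds hold for both orders of $\ell$ and $n$. They extend by continuity to the closure of $\{x^{(n)}:n\ge n_0\}$.

Whitney's extension theorem \cite[Chapter VI, Theorem 4]{stein} states that values and gradients obeying these bounds on a closed set are those of a bounded $C^1$ function $\gamma$ on the whole space, with a $C_2M$-Lipschitz gradient, where $C_2$ depends only on the dimension. For small $\varepsilon$ we thus have $L<1$, and the iterates started at $x^{(n_0)}$ are the prescribed ones.

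Finally, $\log n\to\infty$ with increments tending to zero, so a subsequence tends to $5\pi/4$ modulo $2\pi$. Along it, $x^{(n)}$ tends to $z=(0,1,2-\frac1{\sqrt2},2-\frac1{\sqrt2},0)$. By continuity of $\nabla\gamma$,
\[
    \nabla_1h(z)=e^{\varepsilon(6/5-\sqrt2)}-1<0,
\]
so $z$ is not stationary. \qed

This example also meets the joint lower semicontinuity required in \cite{source}, once the values of $F_{\text{EM}}$ that the algorithm never uses are specified. Set $F_{\text{EM}}(x,\tilde x)=f(x)$ for $\tilde x\in\R^d_+\setminus\dom f$, and $+\infty$ for $\tilde x\notin\R^d_+$. Lower semicontinuity then follows from that of $(a,r)\mapsto-a\log r$ on $\R_+^2$ at points with $\tilde x\in\dom f$, and from $F_{\text{EM}}\ge f$ at the other points with $\tilde x\in\R^d_+$.

\end{document}
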